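\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[The noise threshold for global registration]{The noise threshold for global registration of multiple point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

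\begin{abstract}
A point cloud in $\R^d$ is observed through $M$ small overlapping patches. Each patch has its own coordinate frame, and each measurement has an error of size at most $\varepsilon$. Chaudhury, Khoo and Singer observed that a semidefinite relaxation solves the non-convex least-squares registration problem up to a noise threshold, and asked how this threshold depends on the patch system.

For patches that fill a ball, their relaxation can fail at $\varepsilon$ of order $M^{-2/d}$. We show that a fixed level of the sum-of-squares hierarchy does much better; the second level suffices for $d=2,3$. It is tight whenever there is a regular stationary point whose residuals are below a constant independent of $M$. The reason is that the Friesecke--James--M\"uller rigidity inequality has a sum-of-squares proof of bounded degree.

We then locate the computational threshold for periodic patch systems in every dimension $d\ge2$. On every such system, the relaxation finds the least-squares rotations for all noise of size $\varepsilon\le c_1/\log M$. On one fixed such system, the problem is NP-hard at $\varepsilon=c_2/\log M$. So, unless P${}={}$NP, no efficient algorithm improves the order of this guarantee.
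\end{abstract}

\maketitle

\section{Introduction}

Distributed methods for sensor network localization, molecular conformation and surface scanning first reconstruct small pieces of a point cloud and then fit the pieces together. The pieces keep a fixed size and accuracy while their number grows. It is therefore important to know how much noise can be tolerated in a large system if the best fit is to be found efficiently.

\subsection{Multi-patch Registration}
We use the model of Chaudhury, Khoo and Singer \cite{CKS}. The unknown points $\bar x_1,\dots,\bar x_N\in\R^d$, $d\ge2$, are covered by patches $P_1,\dots,P_M$, $M\ge2$. The bipartite \emph{membership graph} $\Gamma$ has an edge $(k,i)\in E$ when point $k$ lies in $P_i$. We are given $\Gamma$ and
\begin{equation}\label{model}
x_{k,i}=\bar O_i^T(\bar x_k-\bar t_i)+\xi_{k,i},\qquad |\xi_{k,i}|\le\varepsilon\qquad (k,i)\in E,
\end{equation}
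where the orthogonal matrices $\bar O_i$ and the translations $\bar t_i$ are unknown. The noise is otherwise arbitrary. The least-squares cost is
\begin{equation}\label{cost}
\phi(x,O,t)=\sum_{(k,i)\in E}|x_k-O_ix_{k,i}-t_i|^2 .
\end{equation}
The vectors inside the norms are the \emph{residuals}. For fixed $O=[O_1\cdots O_M]$, minimizing values of $x$ and $t$ can be chosen linear in $O$. The minimum is $\Tr(CO^TO)$, where $C$ is the patch-stress matrix of \cite{CKS}. The algorithm \texttt{GRET-SDP} of that paper minimizes $\Tr(CG)$ over positive semidefinite $G$ with diagonal blocks $I_d$. In experiments the solution had rank $d$ up to some noise level, so that the non-convex problem was solved exactly. The first open question in \cite[Section 7]{CKS} is to understand this \emph{rank recovery} transition in terms of $\Gamma$.

\subsection{Regular Patch Systems}
We consider small patches that overlap well and fill a solid region. Given a configuration $y=(y_k)$, identify each patch with the positions of its points. Two patches are \emph{linked} if they share $d+1$ points that span a simplex of volume at least $1/K$.

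\begin{definition}[Regularity]\label{def:reg}
The pair $(\Gamma,y)$ is $K$-regular over $\Omega\subset\R^d$ if
\begin{enumerate}
\item[(a)] every patch has at most $K$ points and diameter at most $K$, and every unit ball meets at most $K$ patches;
\item[(b)] any two patches at distance $s$ are joined by at most $K(1+s)$ links;
\item[(c)] $\Omega$ is a $K$-bi-Lipschitz image of an open ball of radius at least $1$, and its Hausdorff distance from $\{y_k\}$ is at most $K$.
\end{enumerate}
\end{definition}

Distinct points may have the same position. Let $B_L$ be the ball of radius $L$ about the origin.

\begin{definition}[Periodic systems]
A periodic system is an infinite patch system satisfying {\rm(a)} and {\rm(b)} that is invariant under translation by $\Z^d$. A piece of radius $L$ is a subfamily of its patches, with their points, that is $K$-regular over $B_L$ and includes every patch meeting $B_{L-K}$.
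\end{definition}

Reflections are easy to remove in a regular system. If $\varepsilon$ is below a constant depending on $d$ and $K$, the orientations of a shared simplex in two linked patches reveal $\det\bar O_i\det\bar O_j$. We propagate these signs along a spanning tree and reflect the patches as needed. From now on, then, $\bar O_i\in\SO(d)$, and the registration problem is
\[
(\mathrm P)\qquad \phi^\star=\min\{\phi(x,O,t):O\in\SO(d)^M\}.
\]
This is the problem of \cite{CKS} restricted to the correct relative orientations.

\subsection{Contributions}
Put $m=\max(2,d-1)$.
\begin{enumerate}
\item \textbf{Geometric Rigidity}: The rigidity inequality of Friesecke, James and M\"uller \cite{FJM} has a sum-of-squares proof of degree $2m$, with a constant independent of the size of the system (Theorem \ref{thm:rig}).

\item \textbf{Rank Recovery}: The level-$m$ relaxation is tight whenever $(\mathrm P)$ has a $K$-regular stationary point with residuals below a constant $\rho_0(d,K)$ (Theorem \ref{thm:rank}). In contrast, \texttt{GRET-SDP} fails for some noise of size $O(M^{-2/d})$ on every large regular system over a ball (Proposition \ref{prop:fail}).

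\item \textbf{Stability Analysis}: On the pieces of any periodic system, the level-$m$ relaxation is tight for all noise with $\varepsilon\le c_1/\log M$ (Theorem \ref{thm:easy}).

\item \textbf{Hardness}: For every $d\ge2$ there is a periodic system on whose pieces $(\mathrm P)$ is NP-hard with $\varepsilon=c_2/\log M$ (Theorem \ref{thm:hard}). The hard instance is encoded entirely in the noise.
\end{enumerate}

\subsection{Broader Context and Related Work}
Singh and Chaudhury \cite{SC} proved that \texttt{GRET-SDP} is tight below a positive noise level that depends on the affinely rigid instance. Results of the same kind hold for pose graphs \cite{Rosen,Ding} and for general quadratic programs \cite{Cif}. They rest on a spectral gap, which closes as a system of small patches grows. Near-optimal thresholds are known in dense models with random noise, such as phase synchronization \cite{BBS,ZB} and generalized Procrustes analysis \cite{Ling}. Kohli, Mishne and Cloninger \cite{KMC} study local non-degeneracy and local convergence for patch systems.

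Our relaxation is a level of the hierarchy of Lasserre and Parrilo \cite{Las,Par}, and we argue with pseudo-expectations as in \cite{Barak}. Higher levels have been applied successfully to estimate rotations \cite{KSC,YC}. Henrion et al.\ \cite{Hen} prove convergence of the hierarchy for certain elastic energies, and exactness for linear boundary data. We know of no earlier result that gives a fixed level a size-independent tightness criterion for registration, or that matches a noise guarantee with a hardness bound.

Several ideas come from elasticity. Section \ref{sec:rig} follows the outline of the proof in \cite{FJM}. That proof begins with a Lipschitz truncation, which is not a polynomial operation. We replace it by polynomial versions of classical martingale inequalities \cite{Garsia}. The use of rigidity estimates to prove uniqueness or minimality of slightly strained equilibria goes back to John \cite{John}; see also \cite{CDKM,SS}. Lemma \ref{lem:decay} uses the compactness method of Avellaneda and Lin \cite{AL}, which was extended to Neumann problems in \cite{KLS}. The hardness proof uses Maxwell's construction of self-stresses \cite{Max} and reduces from a spin glass problem of Barahona \cite{Bar}.

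\subsection{Notations}
The Euclidean and Frobenius norms are written $|\cdot|$, and $\sym A=(A+A^T)/2$. The mean of $f$ over a set $Q$ is $f_Q$. For a cube $Q$, the concentric cube $s$ times as large is $sQ$. The constants in $\lesssim$ and $O(\cdot)$, and the positive constants $c,c'$, depend only on $d$, $K$ and the periodic system, if there is one.

\subsection{Organization}
Section \ref{sec:relax} describes the relaxation. Sections \ref{sec:rig}--\ref{sec:hard} treat the four contributions in order, and Section \ref{sec:disc} discusses their limits. Three longer lemmas are proved in Section \ref{sec:tech}.

\section{The Semidefinite Relaxation}\label{sec:relax}

\subsection{Relaxation and rounding}
By a polynomial we mean a polynomial in the entries of $O$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2m$ such that $\pE1=1$, $\pE p^2\ge0$ when $\deg p\le m$, and $\pE p=0$ when $p$ vanishes on $\SO(d)^M$. Evaluation at a point of $\SO(d)^M$ is an example. Hence
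\[
(\mathrm S)\qquad\min_{\pE}\ \pE\Tr(CO^TO)
\]
is a relaxation of $(\mathrm P)$. We call it \emph{tight} if its value is $\phi^\star$ and there is a minimizer $O^\star$ of $(\mathrm P)$ such that every optimal $\pE$ has $\pE[O^TO]={O^\star}^TO^\star$. In that case $(\mathrm P)$ has a unique solution up to a rigid motion, and Algorithm \ref{alg} returns it.

\begin{algorithm}
\caption{\texttt{GRET-SOS}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Membership graph $\Gamma$ and measurements $x_{k,i}$.
\STATE Orient the patches consistently and form $C$.
\STATE Solve $(\mathrm S)$ and set $G=\pE[O^TO]$.
\STATE Let $O_i$ be a rotation nearest to the block $G_{1i}$.
\STATE Return $x$ and $t$ minimizing $\phi(x,O,t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}
Fix $d$. Orthogonalize the monomials on $\SO(d)$, in order of degree, with respect to Haar measure. Products of the resulting functions form a graded basis on $\SO(d)^M$. In this basis $(\mathrm S)$ is a semidefinite program with one matrix constraint of size $O(M^m)$. Its feasible set is bounded, since $|\pE p|\le1$ for monomials $p$. Haar measure is a strictly feasible point, whose matrix is diagonal with entries bounded below by a constant. So the ellipsoid method solves $(\mathrm S)$ to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

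\subsection{Sum-of-squares inequalities}
For polynomials of degree at most $2j$, write $p\preceq q$ if $q-p$ agrees on $\SO(d)^M$ with a sum of squares of polynomials of degree at most $j$. Below, $2j$ is always the evident degree of the expressions, and $j\le m$. Thus $p\preceq q$ implies $\pE p\le\pE q$. We write $p\precsim q$ if $p\preceq c'q$. We use three standard rules.
\begin{enumerate}
\item[(i)] An inequality between quadratic forms that holds for all real arguments holds in the sense of $\preceq$ when polynomials are substituted. This covers linear $L^2$ estimates for fields with polynomial values, as one sees by expanding the field in monomials.
\item[(ii)] An inequality may be multiplied by a sum of squares. Also, $\langle a,b\rangle^2\preceq|a|^2|b|^2$ by Lagrange's identity.
\item[(iii)] A nonnegative form in two variables is a sum of squares. So is $\sum_{i=1}^pf_i^{2p}-p\prod_{i=1}^pf_i^2$ \cite{Hur}.
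\end{enumerate}

\section{Geometric Rigidity}\label{sec:rig}

We measure the spread of the rotations by
\[
V(O)=\frac1M\sum_{i,j=1}^M|O_i-O_j|^2 .
\]

\begin{theorem}[Sum-of-squares rigidity]\label{thm:rig}
Let $(\Gamma,y)$ be $K$-regular, and let $x_k,t_i$ be vectors of linear forms in $O$. Then every pseudo-expectation satisfies
\[
\pE\,V(O)\lesssim\pE\sum_{(k,i)\in E}|x_k-O_iy_k-t_i|^2 .
\]
\end{theorem}

In particular, the inequality holds for actual rotations and arbitrary $x,t$, since the minimizing $x,t$ are linear in $O$. That case is a discrete form of \cite[Theorem 3.1]{FJM}.

We first pass to the continuum. Let $(\chi_i)$ be the partition of unity on $\Omega$ obtained by normalizing the functions $(2K-\dist(\cdot,P_i))_+$. Then $|\nabla\chi_i|\lesssim1$. Let $P_{i(x)}$ be a patch nearest to $x$.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $T_i(x)=A_ix+t_i$ be affine maps, let $x_k\in\R^d$, and put $\mathsf E=\sum_E|x_k-T_i(y_k)|^2$. Set $u=\sum_i\chi_iT_i$ and $R(x)=A_{i(x)}$. Then
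\[
\int_\Omega|\nabla u-R|^2\lesssim\mathsf E,\qquad
\sum_i|A_i-R_\Omega|^2\lesssim\mathsf E+\int_\Omega|R-R_\Omega|^2 .
\]
\end{lemma}

\begin{proof}
An affine map is controlled by its values on a simplex of bounded diameter and volume at least $1/K$. So for linked patches and $x$ within distance $O(1)$ of them, $|A_i-A_j|^2+|T_i(x)-T_j(x)|^2$ is at most a constant times the terms of $\mathsf E$ from these two patches. By (b), the same holds for any two patches at distance $O(1)$, with the terms of $\mathsf E$ from a neighborhood of bounded size. For $j=i(x)$,
\[
\nabla u-R=\sum_i\chi_i(A_i-A_j)+\sum_i(T_i-T_j)\nabla\chi_i^T .
\]
Integrating and using (a) gives the first bound. For the second, compare $A_i$ with $R(x)$ on the part of $\Omega$ within distance $K+1$ of $P_i$. This set has volume $\gtrsim1$.
\end{proof}

The main step is an interior estimate.

\begin{proposition}[Interior estimate]\label{prop:int}
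Let $Q$ be a cube with $4Q\subset\Omega$, and let $R(x)=O_{i(x)}$. Let $u$ be a vector field depending linearly on $O$, with coefficients in $H^1(4Q)$. Then
\[
\pE\int_Q|R-R_Q|^2\lesssim\cE:=\pE\int_{4Q}|\nabla u-R|^2 .
\]
\end{proposition}

The following lemma takes the place of truncation. It is proved in Section \ref{pf:mom}.

\begin{lemma}[Higher moments]\label{lem:mom}
Let $f$ be a scalar field on a cube $J_0$ depending linearly on $O$, with coefficients in $L^{2m}$. Suppose that $(f^2)_{J_0}\precsim1$ and that $((f-f_J)^2)_J\precsim1$ for all dyadic subcubes $J$. Then $\pE(f^{2p})_{J_0}\lesssim\pE(f^2)_{J_0}$ for $1\le p\le m$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:int}]
We only use that each $R(x)$ is one of the $O_i$, so we may rescale $Q$ to a unit cube. We may also replace $\nabla u$ by the orthogonal projection of $R$ onto the gradients in $L^2(4Q)$. This is linear in $O$ and does not increase $\cE$. Put $e=\nabla u-R$.

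\emph{Step 1: the cofactor matrix.} On $4Q$, the field $\nabla u$ is the sum of the singular integral $\nabla\Delta^{-1}\operatorname{div}(R1_{4Q})$ and a harmonic field of $L^2$ norm at most $2\|R\|_{L^2(4Q)}$. So its coefficients lie in $L^p(2Q)$ for all $p<\infty$. For a cube $J\subset2Q$, use $L^2$ boundedness of the singular integral on $2J$, and the gradient bound for its kernel outside $2J$. This gives, for every real field $R$,
\[
(|e-e_J|^2)_J\lesssim\int_{4Q}|R|^2+\sum_{j\ge1}2^{-j}\big(|R|^21_{4Q}\big)_{2^jJ}.
\]
Since $|R|^2=d$ on $\SO(d)^M$, rule (i) shows that Lemma \ref{lem:mom} applies to the entries of $e$ on $2Q$.

Each monomial of $\cof(R+e)-\cof R$ is a product of $p\ge1$ entries of $e$ and $d-1-p$ entries of $R$. The square of an entry of $R$ is $\preceq1$. By rule (iii) and the lemma,
\begin{equation}\label{cof}
\pE\int_{2Q}|\cof\nabla u-\cof R|^2\lesssim\cE .
\end{equation}

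\emph{Step 2: harmonic approximation.} Let $w$ be the projection of $R$ onto the gradients of $H^1_0(2Q;\R^d)$. It is also the projection of $\nabla u$, so $h=\nabla u-w$ is harmonic on $2Q$. The field $\cof\nabla u$ is divergence free, and $\cof R=R$ on $\SO(d)^M$. Therefore
\[
\int_{2Q}|w|^2=\int_{2Q}\langle\cof R-\cof\nabla u,w\rangle
\preceq\frac12\int_{2Q}|\cof R-\cof\nabla u|^2+\frac12\int_{2Q}|w|^2 .
\]
With $b=R-h=w-e$, we obtain from \eqref{cof} and rule (i)
\begin{equation}\label{hb}
\pE\int_{2Q}|b|^2\lesssim\cE,\qquad\int_{2Q}|h|^2\preceq\int_{4Q}|R|^2\precsim1 .
\end{equation}

\emph{Step 3: a fourth moment.} Fix $\zeta\in C_c^\infty(2Q)$ with $\zeta\ge0$ and $\zeta=1$ on $\frac32Q$. Put $H=\int\zeta|\nabla h|^2$. Since $\Delta|h|^2=2|\nabla h|^2$ and $|R|^2$ is constant,
\[
2H=\int\Delta\zeta\,(|h|^2-|R|^2)=-\int\Delta\zeta\,\langle b,h+R\rangle .
\]
By rule (ii) and \eqref{hb}, $H^2\precsim\int_{2Q}|b|^2$. Interior estimates for harmonic functions give $|h-h_Q|^2\precsim H$ at each point of $Q$. Hence $|h-h_Q|^4\precsim H^2$, by factoring the difference of squares.

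Let $G=R-R_Q=(h-h_Q)+(b-b_Q)$. As $|G|^2\preceq4d$,
\[
|G|^4\preceq2|G|^2\big(|h-h_Q|^2+|b-b_Q|^2\big)
\preceq\tfrac12|G|^4+2|h-h_Q|^4+8d\,|b-b_Q|^2 .
\]
It follows that
\begin{equation}\label{G4}
\pE\int_Q|G|^4\lesssim\cE .
\end{equation}

\emph{Step 4: linearization.} Put $A=R_Q$. Expand $(A+G)^T(A+G)=I$ and subtract its mean over $Q$. This gives $2\sym(A^TG)=(G^TG)_Q-G^TG$, so
\[
\int_Q|\sym(A^TG)|^2\preceq\int_Q|G|^4 .
\]
The field $A^T(G+e-e_Q)=A^T(\nabla u-(\nabla u)_Q)$ is a gradient with mean zero, and it is quadratic in $O$. Korn's inequality bounds the $L^2$ norm of such a gradient by that of its symmetric part. Using rule (i), $|A|^2\preceq d$ and \eqref{G4}, we get $\pE\int_Q|A^TG|^2\lesssim\cE$. Finally, the mean of $RR^T=I$ is $AA^T+(GG^T)_Q=I$. Thus
\[
\int_Q|G|^2=\int_Q|A^TG|^2+|(GG^T)_Q|^2\preceq\int_Q|A^TG|^2+\int_Q|G|^4 ,
\]
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rig}]
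Cover $\Omega$ by slightly enlarged Whitney cubes $Q$, small enough that the cubes $4Q$ lie in $\Omega$ and have bounded overlap. For $f\in L^2(\Omega)$,
\begin{equation}\label{whit}
\int_\Omega|f-f_\Omega|^2\lesssim\sum_Q\int_Q|f-f_Q|^2 .
\end{equation}
This is the usual covering step \cite{FJM,IN}. It follows by joining the constants $f_Q$ with a partition of unity and applying the weighted Poincar\'e inequality $\int|g-g_\Omega|^2\lesssim\int\dist(x,\partial\Omega)^2|\nabla g|^2$, which transfers from the ball by (c).

Take $u$ and $R$ from Lemma \ref{lem:interp} with $A_i=O_i$. By rule (i), that lemma and \eqref{whit} remain valid under $\pE$. Now sum Proposition \ref{prop:int} over the cubes and use $V\preceq4\sum_i|O_i-R_\Omega|^2$.
\end{proof}

\section{Rank Recovery}\label{sec:rank}

\begin{theorem}[Size-independent tightness]\label{thm:rank}
There is $\rho_0=\rho_0(d,K)>0$ with the following property. Suppose that $(y,O^\circ,t^\circ)$ is a stationary point of $(\mathrm P)$, that $(\Gamma,y)$ is $K$-regular, and that every residual has norm at most $\rho_0$. Then this point is a global minimizer of $(\mathrm P)$, and $(\mathrm S)$ is tight.
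\end{theorem}

\begin{proof}
Both problems are unchanged by a proper rigid change of each local frame. So we may assume $O_i^\circ=I$ and $t_i^\circ=0$. Then $x_{k,i}=y_k-r_{ki}$, where $r_{ki}$ are the residuals. Stationarity says that
\[
\sum_ir_{ki}=0,\qquad\sum_kr_{ki}=0,\qquad Y_i:=\sum_ky_kr_{ki}^T\ \text{ is symmetric}.
\]
The first condition gives $\sum_iY_i=0$, and the second gives $|Y_i|\lesssim\rho_0$.

Let $x,t$ be the linear forms that minimize $\phi$, and put $b_{ki}=x_k-O_iy_k-t_i$. With $\phi^\circ=\sum|r_{ki}|^2$,
\[
\Tr(CO^TO)-\phi^\circ=\sum_E|b_{ki}|^2+2\sum_E\langle b_{ki},O_ir_{ki}\rangle .
\]
Fix $j$. Since $2\sym(O_j^TO_i)=2I-(O_i-O_j)^T(O_i-O_j)$, stationarity gives
\[
2\sum_E\langle b_{ki},O_jr_{ki}\rangle=-2\sum_i\Tr(O_j^TO_iY_i)=\sum_i\Tr\big((O_i-O_j)Y_i(O_i-O_j)^T\big).
\]
For the rest, $2\langle b_{ki},(O_i-O_j)r_{ki}\rangle\succeq-\frac12|b_{ki}|^2-2\rho_0^2|O_i-O_j|^2$. Averaging over $j$, we find for $\rho_0\le1$ that
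\[
\Tr(CO^TO)-\phi^\circ\succeq\frac12\sum_E|b_{ki}|^2-c'\rho_0V(O).
\]
By Theorem \ref{thm:rig}, if $\rho_0$ is small enough,
\begin{equation}\label{growth}
\pE\Tr(CO^TO)\ge\phi^\circ+c\,\pE\,V(O).
\end{equation}
So both problems have the value $\phi^\circ$, and every optimal $\pE$ has $\pE V=0$. By Cauchy--Schwarz, $\pE[O_i^TO_j]=I$ for all $i,j$.
\end{proof}

Inequality \eqref{growth} also shows that a nearly optimal solution of $(\mathrm S)$ gives nearly optimal rotations. The relaxation of \cite{CKS} is much more fragile, because it lets the cloud bend into an extra dimension.

\begin{proposition}[Failure of \texttt{GRET-SDP}]\label{prop:fail}
Let $(\Gamma,\bar x)$ be $K$-regular over $B_L$, with $L$ large. There is noise with $\varepsilon\lesssim M^{-2/d}$ for which $\phi^\star>0$ and the optimal value of \texttt{GRET-SDP} is at most $\phi^\star/2$.
\end{proposition}

\begin{proof}
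Note that $M\asymp L^d$. Let $p_i$ be the centroid of $P_i$. For small $\gamma>0$, put $\Psi(x)=(x,\gamma|x|^2/2L)\in\R^{d+1}$ and $S_i=(\nabla\Psi(p_i)^T\nabla\Psi(p_i))^{1/2}$. The data $x_{k,i}=S_i(\bar x_k-p_i)$ have noise $O(\gamma^2)$. The frames $\nabla\Psi(p_i)S_i^{-1}$ have orthonormal columns, so their Gram matrix is feasible for \texttt{GRET-SDP}. With points $\Psi(\bar x_k)$ and translations $\Psi(p_i)$, they have cost $O(\gamma^2M/L^2)$.

Now take a minimizer of $(\mathrm P)$. As $\phi^\star\lesssim\gamma^4M$, Theorem \ref{thm:rig} lets us rotate it so that $\sum|O_i-I|^2\lesssim\gamma^4M$. Apply Lemma \ref{lem:interp} with $A_i=O_iS_i$. Since $\sym O_i=I+O(|O_i-I|^2)$,
\[
\frac1{|B_L|}\int_{B_L}\Big|\sym\nabla u-I-\frac{\gamma^2xx^T}{2L^2}\Big|\lesssim(\phi^\star/M)^{1/2}+\gamma^4+\gamma^2/L .
\]
Fix $\psi\in C_c^\infty(B_1)$ with integral $1$. Let $\sigma_{11}=\partial_2^2\psi$, $\sigma_{22}=\partial_1^2\psi$, $\sigma_{12}=\sigma_{21}=-\partial_1\partial_2\psi$, with all other entries zero. This field is orthogonal to all gradients, and $\int\langle\sigma,xx^T\rangle=-2$. Testing with $\sigma(x/L)$ shows that the left side above is $\gtrsim\gamma^2$. Thus $\phi^\star\gtrsim\gamma^4M$. Take $\gamma$ to be a large constant times $1/L$.
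\end{proof}

For $d\le3$, allowing reflections does not close this gap. Two linked patches of opposite orientation cost $\gtrsim1$, while $\phi^\star\lesssim L^{d-4}$.

\section{Stability Analysis}\label{sec:stab}

Theorem \ref{thm:rank} assumes small residuals. Least squares can amplify the noise, so this does not follow at once from \eqref{model}. We show that on a periodic system the amplification is at most logarithmic.

\begin{theorem}[Tightness below the threshold]\label{thm:easy}
For every periodic system and every $K$ there is $c_1>0$ such that, on every piece and for all noise with $\varepsilon\le c_1/\log M$, the relaxation $(\mathrm S)$ is tight. After a global rotation, the solution satisfies $\max_i|O_i^\star-\bar O_i|\lesssim\varepsilon\log M$.
\end{theorem}

\textbf{Notations}. Give each vertex $v$ of $\Gamma$ a position $p_v$, namely $\bar x_k$ for a point and the centroid for a patch. For $e=(k,i)$ put $a_e=p_k-p_i$. After a change of local frames, the data are $x_{k,i}=a_e+\xi_e$. For an $\R^d$-valued function $U$ on the vertices, put $DU_e=U_k-U_i$.

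The letter $W$ denotes skew-symmetric matrices. Let $\Pi$ be the orthogonal projection on edge fields that removes, in each patch separately, the component of the form $(Wa_e)$. Apply Theorem \ref{thm:rig} to the rotations $\exp(sW_i)$ and let $s\to0$. This gives the discrete Korn inequality
\begin{equation}\label{korn}
\min_W\sum_e|DU_e-Wa_e|^2\lesssim\sum_e|(\Pi DU)_e|^2 .
\end{equation}
Let $\mathcal V$ be the space of those $U$, modulo constants, for which $DU$ is orthogonal to all the global fields $(Wa_e)_{e\in E}$.

For $x\in B_L$, let $E(x,r)$ be the set of edges $(k,i)$ of the piece with $|p_i-x|<r$. There is a constant $r_0$ such that, for $r_0\le r\le L$, this set contains $\asymp r^d$ edges from each $\Z^d$-orbit. For an edge field $g$, put $\rms(g)^2=M^{-1}\sum_E|g_e|^2$ and
\[
\|g\|_{x,r}^2=r^{-d}\sum_{e\in E(x,r)}|g_e|^2,\qquad\osc_{x,r}(g)=\min_{q\text{ periodic}}\|g-q\|_{x,r}.
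\]
The best $q$ is obtained by averaging $g$ over each orbit. The next lemma is proved in Section \ref{pf:decay}.

\begin{lemma}[Decay of oscillation]\label{lem:decay}
There are constants $\theta\in(0,1)$ and $c'$ with the following property. If $\langle\Pi DU-f,D\psi\rangle=0$ for all $\psi$, then for $x\in B_L$ and $r_0/\theta\le r\le L$,
\begin{multline*}
\osc_{x,\theta r}(DU)\le\tfrac12\osc_{x,r}(DU)\\
+c'\Big[\osc_{x,r}(f)+\big(r^{-1/3}+r/L\big)\big(\|DU\|_{x,r}+\|f\|_{x,r}\big)\Big].
\end{multline*}
\end{lemma}

We use a norm of bounded mean oscillation, with a weight that allows for boundary layers. Let $r_1\ge r_0$ be a large constant, chosen below, and put
\[
\omega(r)=1+r^{-1/4}\log2L,\qquad
\|g\|_*=\rms(g)+\sup_{x\in B_L,\ r_1\le r\le L}\frac{\osc_{x,r}(g)}{\omega(r)} .
\]
An empty supremum is zero. The best periodic approximations at radii $r$ and $2r$ differ by $O(\osc_{x,2r}(g))$. Summing over dyadic radii gives
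\begin{equation}\label{tele}
\|g\|_{x,r}\lesssim\big(\log(2L/r)+r^{-1/4}\log2L\big)\|g\|_*\qquad(r_1\le r\le L),
\end{equation}
with a constant independent of $r_1$. Once $r_1$ is fixed, it follows that
\begin{equation}\label{sup}
\max_e|g_e|\lesssim\|g\|_*\log M .
\end{equation}

\begin{proposition}[Linear estimate]\label{prop:lin}
For every edge field $f$ there is a unique $U\in\mathcal V$ with $\langle\Pi DU-f,D\psi\rangle=0$ for all $\psi\in\mathcal V$. It satisfies $\|DU\|_*\lesssim\|f\|_*$.
\end{proposition}

\begin{proof}
Existence, uniqueness and $\rms(DU)\lesssim\rms(f)$ follow from \eqref{korn}. Subtract from $f$ its projection onto the global fields $(Wa_e)$. This projection is periodic and of size $O(\rms(f))$. The equation then holds for all $\psi$.

Let $r_1/\theta\le r\le L/r_1$. In this range, the product of $r^{-1/3}+r/L$ with the factor in \eqref{tele} is $o(1)\,\omega(r)$ as $r_1\to\infty$, uniformly in $L$. As $\omega$ is decreasing, Lemma \ref{lem:decay} gives, for a large fixed $r_1$,
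\[
\osc_{x,\theta r}(DU)/\omega(\theta r)\le\tfrac34\|DU\|_*+O(\|f\|_*).
\]
At radii above $\theta L/r_1$ the oscillation is $O(\rms(DU))$. Take the supremum and absorb the term $\frac34\|DU\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Write $x_k=p_k+U_k$ and $t_i=p_i+U_i$. After minimizing over $O_i$, the cost of patch $i$ is $\Psi_i(DU,\xi)$, where
\[
\Psi_i(g,\xi)=\min_{O_i\in\SO(d)}\sum_{e=(k,i)}|a_e+g_e-O_i(a_e+\xi_e)|^2 .
\]
Near $(g,\xi)=0$ the minimizer is the polar factor of $\sum(a_e+g_e)(a_e+\xi_e)^T$, a matrix close to a positive definite one. So the minimizer and $\Psi_i$ are smooth there, and $\Psi_i(g,0)=|\Pi g|^2+O(|g|^3)$. Put $\mathcal N(g,\xi)=\Pi g-\frac12\nabla_g\Psi_i(g,\xi)$ on each patch. Then $\mathcal N(0,0)=0$, and on each patch
\[
|\mathcal N(g,\xi)-\mathcal N(q,0)|\lesssim\delta|g-q|+\varepsilon\qquad\text{if }\max_e|g_e|,\ \max_e|q_e|\le\delta,
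\]
for small $\delta$. The field $\mathcal N(q,0)$ is periodic when $q$ is. Taking $q$ to be the orbit averages of $g$, we obtain
\[
\|\mathcal N(g,\xi)\|_*\lesssim\max_e|g_e|\;\|g\|_*+\varepsilon .
\]

Send $U\in\mathcal V$ to the solution in Proposition \ref{prop:lin} with $f=\mathcal N(DU,\xi)$. By \eqref{sup}, if $c'$ is large and then $c_1$ is small, this continuous map preserves the ball $\|DU\|_*\le c'\varepsilon$. By Brouwer's theorem it has a fixed point $U$, and $\delta:=\max_e|DU_e|\lesssim\varepsilon\log M\le c_1$.

At this point the derivative of $\sum_i\Psi_i$ vanishes along $\mathcal V$. By rotation invariance it also vanishes along each $W(p+U)$. These directions complement $\mathcal V$, since $\sum_e\langle W(a_e+DU_e),Wa_e\rangle>0$ for $W\ne0$ and small $\delta$. So we have a stationary point of $(\mathrm P)$. Its residuals, and the differences $O_i-I$, are $O(\varepsilon\log M)$.

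The interpolant $\widetilde U=\sum_i\chi_iU_i$ has gradient $O(\delta)$ on the convex set $B_L$, and it is within $O(\delta)$ of $U_k$ near $p_k$. Thus $\mathrm{id}+\widetilde U$ is $2$-bi-Lipschitz, and $(\Gamma,x)$ is $O(1)$-regular over its image. For small $c_1$, Theorem \ref{thm:rank} applies.
\end{proof}

\section{Hardness}\label{sec:hard}

\begin{theorem}[Hardness above the threshold]\label{thm:hard}
For every $d\ge2$ there are a periodic system and a constant $c_2$ such that the following problem is NP-hard. Given a piece of this system and rational data satisfying \eqref{model} with $\varepsilon=c_2/\log M$, compute $\phi^\star$ to within $M^{-5}$.
\end{theorem}

We choose noise that makes least squares compress the cloud by an additional $O(\varepsilon)$ at each dyadic scale. A core of radius $\sqrt L$ is then compressed by a constant factor. There each cell of the system has two optimal states, and a much smaller second perturbation couples these states.

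\subsection{The patch system}
Let $\cQ=\{-1,0,1\}^d$, $n=3^d$ and $\beta=2n/3$, so that $\sum_{a\in\cQ}aa^T=\beta I$. We shall fix a large integer $\ell$, then a large integer $A$, and then let $L\to\infty$. Put $S=\{0,\ell e_1,\ell e_2,\ell e_1+\ell e_2\}$. Start with the points $\Z^d$, and for every $z\in\Z^d$ take
\begin{itemize}
\item $A$ identical \emph{background} patches with points $z+\cQ$;
\item eight \emph{rotor} patches $(z,v,\pm)$, $v\in S$, each containing the points $z+v+\cQ$;
\item for each ordered pair $v\ne w$ in $S$, a new \emph{hinge} point at $z+(v+w)/2$, which belongs only to $(z,v,+)$ and $(z,w,-)$.
\end{itemize}
The rotors and hinges at $z$ form the \emph{gadget} $z$. Keep the background patches with $z\in B_L$ and the gadgets with $z+S\subset B_L$. Neighboring background patches are linked, and every rotor is linked to a background patch. So this is a piece of a periodic system, with $K$ independent of $L$. Denote its cost by $\phi_0$. In Section \ref{sec:couple} we replace each point by six copies, which gives the system of the theorem.

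\subsection{A gadget under compression}
Call the $(e_1,e_2)$-plane horizontal. Let $\mathbb T=\{R_\vartheta\}\subset\SO(d)$ be its group of rotations. Put
\[
\mu_*=2\beta/\ell^2,\qquad\lambda_*=\big(1+\mu_*(n+2)/n\big)^{-1}.
\]
For $\lambda\in[\lambda_*^2,1]$ define $\vartheta\in[0,\pi/2)$ and $\mu\in[0,\mu_*]$ by
\begin{equation}\label{par}
\cos\vartheta=\min(1,\lambda/\lambda_*),\qquad\lambda^{-1}\cos\vartheta=1+\mu+2\mu/n .
\end{equation}
Either $\vartheta=0$ or $\mu=\mu_*$. Set
\begin{gather*}
F=\diag(\lambda,\lambda,1,\dots,1),\qquad P=\tfrac12(R_\vartheta+R_{-\vartheta}),\\
X_v=2\beta F-\frac{\mu\lambda}2\sum_{w\in S}(w-v)(w-v)^T .
\end{gather*}
These matrices and $\mu$ are Lipschitz in $\lambda$. We claim that
\begin{equation}\label{X}
\langle X_v,P-R_{\pm\vartheta}\rangle=0,\qquad\langle X_v,P-O\rangle\gtrsim\dist(O,\mathbb T)^2\quad(O\in\SO(d)).
\end{equation}
The first part holds because $X_v$ is symmetric. The sum over $w$ has horizontal eigenvalues $3\ell^2$ and $\ell^2$. So when $\mu=\mu_*$ we have $X_v=\beta\diag(-\lambda,\lambda,2,\dots,2)$ in a suitable horizontal basis. In general $X_v$ is a convex combination of this matrix and $2\beta F$, and $\langle X_v,P\rangle=\Tr X_v$ in both cases of \eqref{par}. An orthogonal matrix of determinant $-1$ has trace at most $d-2$. Applied to $\diag(-1,1,\dots,1)O$, this gives $1-O_{11}\le\sum_{j\ge2}(1-O_{jj})$. Therefore
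\[
\langle X_v,I-O\rangle\ge\beta\sum_{j\ge3}(1-O_{jj})=\frac\beta2\sum_{j\ge3}|Oe_j-e_j|^2\gtrsim\dist(O,\mathbb T)^2 .
\]

Now put $\delta=1/\log L$. Let $\lambda(x)$ equal $\lambda_*^2$ for $|x|\le\sqrt L$, equal $1$ for $|x|\ge L/8$, and be affine in $\log|x|$ in between. The intended solution is
\[
y_k=F(\lambda(k))\,k\qquad(k\in\Z^d).
\]
Since $|x||\nabla\lambda(x)|\lesssim\delta$, we have $y_k-y_z=F(\lambda(z))(k-z)+O(\delta)$ when $|k-z|\lesssim1$.

We next choose the data of gadget $z$, using $\lambda=\lambda(z)$. Let $m_v$ be the mean of $y_k$ over $z+v+\cQ$, and let $\bar m$ be the mean of the four $m_v$. In rotor $(z,v,\pm)$, give the hinge shared with $(z,w,\mp)$ the horizontal local coordinate
\[
d_{vw}=(m_w-m_v)/2\lambda=(w-v)/2+O(\delta).
\]
Give the point $k=z+v+a$ the local coordinate $\alpha_k=T_va$, where the matrix $T_v$ solves the linear equation
\begin{equation}\label{tune}
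2\sum_ky_k\alpha_k^T-2\mu\lambda\sum_wd_{vw}d_{vw}^T=X_v .
\end{equation}
As $\sum_ky_ka^T=\beta F+O(\delta)$, we have $T_v=I+O(\delta)$. These data thus have noise $O(\delta)$. The two \emph{reference states} of the gadget, indexed by $s=\pm1$, are
\[
x_k=y_k,\qquad O_{v\pm}=R_{\pm s\vartheta},\qquad t_{v\pm}=t_v:=m_v+(2\mu/n)(m_v-\bar m).
\]

Minimize the cost of the gadget over its hinge points. Since $\sum_k\alpha_k=0$ in each rotor, the result is
\begin{multline*}
g_z=\sum_{v,\pm}\sum_k\Big(|x_k-t_{v\pm}|^2-2\langle x_k,O_{v\pm}\alpha_k\rangle+|\alpha_k|^2\Big)\\
+\frac12\sum_{v\ne w}\big|t_{v+}-t_{w-}+(O_{v+}+O_{w-})d_{vw}\big|^2 .
\end{multline*}
It has the same value $g_z^\circ$ in the two reference states. Call a finitely supported family of vectors $(f_k)_{k\in\Z^d}$ a \emph{load}. A load is \emph{balanced} if $\sum f_k=0$ and $\sum f_ky_k^T$ is symmetric. Put $u_k=x_k-y_k$ and
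\[
\Theta_{vw}=O_{v+}+O_{w-}-2P,\qquad\Delta_z^2=\sum_{v,w\in S}|\Theta_{vw}|^2+\sum_{v,\pm}\dist(O_{v\pm},\mathbb T)^2 .
\]

\begin{lemma}[Gadget inequality]\label{lem:gadget}
The load $f^z_k=4(y_k-t_v-P\alpha_k)$, $k\in z+v+\cQ$, is balanced, and
\[
g_z\ge g_z^\circ+\sum_k\langle f_k^z,u_k\rangle+c\Delta_z^2-c'\sum_{k\in z+S+\cQ}|u_k-u_z|^2 ,
\]
where $c,c'$ depend only on $d$ and $\ell$.
\end{lemma}

\begin{proof}
Regard the formula for $g_z$ as a quadratic polynomial, and expand it at $x=y$, $O_{v\pm}=P$, $t_{v\pm}=t_v$. Its value and gradient there are the same as in the reference states. By \eqref{par}, the vector in the hinge term equals $\mu(m_w-m_v)$. So the gradient in $t_{v\pm}$ is
\[
2n(t_v-m_v)+\mu\sum_w(m_w-m_v)=0 .
\]
By \eqref{tune}, the gradient in $O_{v\pm}$ is $-X_v$. The gradient in $x_k$ is $f_k^z$. By \eqref{X}, the reference states are stationary in the rotations and translations. The invariance of the cost under rigid motions then shows that $f^z$ is balanced.

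With $\tau_{v\pm}=t_{v\pm}-t_v$, the expansion reads
\[
g_z-g_z^\circ-\sum_k\langle f_k^z,u_k\rangle=\Sigma-2\sum_v\sum_k\langle u_k-u_z,\Theta_{vv}\alpha_k\rangle,
\]
where
\[
\Sigma=\sum_{v,\pm}\langle X_v,P-O_{v\pm}\rangle+\sum_{v,\pm,k}|u_k-\tau_{v\pm}|^2+\frac12\sum_{v\ne w}|\tau_{v+}-\tau_{w-}+\Theta_{vw}d_{vw}|^2 .
\]
Let $\Sigma'=\sum_k|u_k-u_z|^2$. By \eqref{X}, every term of $\Sigma$ is nonnegative and $\dist(O_{v\pm},\mathbb T)^2\lesssim\Sigma$. For $v\ne w$ we have $|\Theta_{vw}d_{vw}|^2\lesssim\Sigma+\Sigma'$. Up to $O(\sqrt\Sigma)$, the matrix $\Theta_{vw}$ acts as a complex scalar on the horizontal plane and as zero on its complement. Hence $|\Theta_{vw}|^2\lesssim\Sigma+\Sigma'$. Also $\Theta_{vv}=\Theta_{vw}-\Theta_{w'w}+\Theta_{w'v}$ for distinct $v,w,w'$. Thus $\Delta_z^2\lesssim\Sigma+\Sigma'$. The last term of the expansion is $O(\Delta_z\sqrt{\Sigma'})$, and Young's inequality finishes the proof.
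\end{proof}

\subsection{The background}
The noise in the background can hold all the gadgets in exact equilibrium. The proof is in Section \ref{pf:eq}.

\begin{lemma}[Equilibrium]\label{lem:eq}
There are balanced loads $r^z$ on $z+\cQ$, for $z\in\Z^d\cap B_L$, such that
\[
r_k^z=(F(\lambda(z))-I)(k-z)+O(\delta),\qquad 2A\sum_zr^z+\sum_zf^z=0 .
\]
\end{lemma}

In each background patch at $z$, give point $k$ the local coordinate $y_k-y_z-r_k^z=k-z+O(\delta)$. At $x=y$, $O_z=I$, $t_z=y_z$, its residuals are $r^z$. Put $\phi^\circ=A\sum|r_k^z|^2+\sum g_z^\circ$. This cost is attained by every choice of reference states of the gadgets.

\begin{proposition}[Ground states]\label{prop:ground}
For suitable $\ell$ and $A$ and all large $L$, every registration satisfies, after a global rotation,
\[
\phi_0\ge\phi^\circ+c\sum_z\Delta_z^2 .
\]
\end{proposition}

\begin{proof}
Given $x$, we may assume that the $A$ background patches at $z$ all use the same best transform $(O_z,t_z)$. Let $\phi_b$ be the cost of one copy of the background. The map $x\mapsto F(\lambda(x))x$ is $2$-bi-Lipschitz for large $\ell$ and $L$. So one copy of the background, with configuration $y$, is regular with a constant depending only on $d$. Put
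\[
b_{kz}=x_k-O_z(y_k-y_z)-t_z,\qquad\mathsf E=\sum|b_{kz}|^2,\qquad\rho=\max|r_k^z| .
\]
By Theorem \ref{thm:rig} we may rotate so that $\sum|O_z-I|^2\lesssim\mathsf E$. Then also $\sum_z\sum_{k\in z+\cQ}|u_k-u_z|^2\lesssim\mathsf E$. The residuals are $b_{kz}+O_zr_k^z$. Since $\sum_kr_k^z=0$,
\begin{multline*}
\phi_b-\sum|r_k^z|^2-2\sum\langle r_k^z,u_k\rangle\\
=\sum|b_{kz}+(O_z-I)r_k^z|^2-2\sum\langle r_k^z,(O_z-I)(y_k-y_z-r_k^z)\rangle .
\end{multline*}
As $r^z$ is balanced, the last sum involves only $\sym(O_z-I)=-\frac12(O_z-I)^T(O_z-I)$. The right side is therefore at least $(\frac12-O(\rho))\mathsf E$. All these constants depend only on $d$. By Lemma \ref{lem:eq}, $\rho\le\sqrt2(1-\lambda_*^2)+o(1)$ as $L\to\infty$. Fix $\ell$ so large that the right side is at least $\mathsf E/4$.

Multiply by $A$ and add Lemma \ref{lem:gadget} for all gadgets. The linear terms cancel by Lemma \ref{lem:eq}. The negative terms add up to $O(\mathsf E)$, with a constant independent of $A$. Choose $A$ large enough to absorb them.
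\end{proof}

\subsection{Coupling the gadgets}\label{sec:couple}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
Barahona \cite{Bar} proved that it is NP-hard to compute
\[
H^\star=\min_{s_z=\pm1}\Big(-\sum_{zz'}J_{zz'}s_zs_{z'}\Big),
\]
where the sum is over the edges of the grid $\{1,\dots,q\}^2\times\{0,1\}$ and $J_{zz'}\in\{-1,0,1\}$. Identify the vertex $(i,j,h)$ with the gadget $z=(\ell i+h)e_1+\ell je_2$. Take $L$ to be a large constant times $q^2$, so that these gadgets lie in $B_{\sqrt L}$. There $\cos\vartheta=\lambda_*<1$. Each edge has the form $\{z,z+w\}$ with $w\in\{e_1,\ell e_1,\ell e_2\}$.

Replace every point of the system by six coincident copies, grouped in three pairs labelled by $w$. In patch $i$, give the two copies in a pair the local coordinates $x_{k,i}\pm\eta_i$, with offsets $\eta_i$ that depend on the pair. Writing their positions as $x_k\pm x'$, their cost is
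\[
2\sum_i|x_k-O_ix_{k,i}-t_i|^2+2\sum_i|x'-O_i\eta_i|^2 .
\]
Let $\nu$ be the number of patches containing the point. After minimizing over all positions,
\begin{equation}\label{six}
\phi=6\phi_0+2\sum_{\text{pairs}}\Big(\sum_i|\eta_i|^2-\frac1\nu\Big|\sum_iO_i\eta_i\Big|^2\Big).
\end{equation}

Let $\eta=M^{-2}$. For an edge $\{z,z'\}$ with $z'=z+w$ and $J_{zz'}\ne0$, use the pair labelled $w$ at the lattice point $z'$, where $\nu=n(A+8)$. This point lies in the rotors $(z',0,\pm)$, and in $(z,v,\pm)$ for one $v\in S$. Use the offset $\pm\eta e_1$ in $(z,v,\pm)$ and $\pm J_{zz'}\eta e_1$ in $(z',0,\pm)$. All other offsets are zero. In reference states with signs $s_z,s_{z'}$,
\[
\Big|\sum_iO_i\eta_i\Big|^2=\big|2\eta\sin\vartheta\,(s_z+J_{zz'}s_{z'})e_2\big|^2=8\eta^2\sin^2\vartheta\,(1+J_{zz'}s_zs_{z'}).
\]

The sum in \eqref{six} is $O(\eta^2M)$. By Proposition \ref{prop:ground}, a suitably rotated minimizer has $\Delta_z\lesssim\eta\sqrt M$ for all $z$. If two unit complex numbers have sum within $\Delta$ of $2\cos\vartheta\in(0,2)$, they are within $O(\Delta)$ of $e^{i\vartheta}$ and $e^{-i\vartheta}$, in some order. Applying this to every $\Theta_{vw}$ shows that the rotations of each gadget in the core are within $O(\eta\sqrt M)$ of one reference state. Conversely, every choice of reference states has $\phi_0=\phi^\circ$. Hence
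\[
\phi^\star=\phi_1+\frac{16\eta^2\sin^2\vartheta}{n(A+8)}\,H^\star+O(\eta^2M^{-1/2}),
\]
where $\phi_1$ is given explicitly by $\phi^\circ$ and the number of nonzero $J_{zz'}$. For large $M$, knowing $\phi^\star$ to within $M^{-5}$ determines the integer $H^\star$. The total noise is $O(\delta+\eta)=O(1/\log M)$.

It remains to make the data rational. Round $\lambda(k)$, and the values $\Phi(y_k)$ in Section \ref{pf:eq}, to accuracy $L^{-2}$. In doing so, keep $\lambda(k)$ in $[\lambda_*^2,1]$, and leave the extreme values of $\lambda$ and the zero values of $\Phi$ unchanged. This affects only the $O(\delta)$ terms. All other steps are rational linear algebra in bounded dimension. So the data and $\phi_1$ can be computed in polynomial time.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:easy} and \ref{thm:hard} determine, up to constants, the noise level at which least-squares registration can be solved efficiently on all periodic systems. Several questions remain.

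\begin{enumerate}
\item \textbf{Individual Systems}. Hardness is proved for one periodic system in each dimension, and that system has coincident points. We do not know which periodic systems remain tractable at constant noise. The hardness also concerns the optimum itself, and does not rule out approximate recovery of the cloud.

\item \textbf{Irregular Geometry and Random Noise}. Theorem \ref{thm:rank} needs neither periodicity nor a noise model. It reduces tightness to finding a regular stationary point with uniformly small residuals. It would be useful to do this for random point clouds.

\item \textbf{Reflections}. We fix the relative orientations before optimizing. We make no claim that the solution also minimizes \eqref{cost} over the other components of $\mathbb O(d)^M$.

\item \textbf{Smaller Relaxations}. For $d\le3$, the matrix in $(\mathrm S)$ has size $O(M^2)$, against $O(M)$ for \texttt{GRET-SDP}, and we have not tested it numerically. The proof uses fourth moments only through Theorem \ref{thm:rig}, which is a linear inequality in $G=\pE[O^TO]$. Adding such inequalities to \texttt{GRET-SDP} as cutting planes may lead to a practical method.
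\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AL} {\sc M.~Avellaneda and F.-H. Lin}, {\em Compactness methods in the theory of homogenization}, Comm. Pure Appl. Math., 40 (1987), pp.~803--847.

\bibitem{BBS} {\sc A.~S. Bandeira, N.~Boumal, and A.~Singer}, {\em Tightness of the maximum likelihood semidefinite relaxation for angular synchronization}, Math. Program., 163 (2017), pp.~145--167.

\bibitem{Bar} {\sc F.~Barahona}, {\em On the computational complexity of Ising spin glass models}, J. Phys. A, 15 (1982), pp.~3241--3253.

\bibitem{Barak} {\sc B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou}, {\em Hypercontractivity, sum-of-squares proofs, and their applications}, in Proc. 44th ACM Symposium on Theory of Computing, 2012.

\bibitem{CKS} {\sc K.~N. Chaudhury, Y.~Khoo, and A.~Singer}, {\em Global registration of multiple point clouds using semidefinite programming}, SIAM J. Optim., 25 (2015), pp.~468--501.

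\bibitem{Cif} {\sc D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas}, {\em On the local stability of semidefinite relaxations}, arXiv:1710.04287, (2017).

\bibitem{CDKM} {\sc S.~Conti, G.~Dolzmann, B.~Kirchheim, and S.~M\"uller}, {\em Sufficient conditions for the validity of the Cauchy--Born rule close to $SO(n)$}, J. Eur. Math. Soc., 8 (2006), pp.~515--530.

\bibitem{Ding} {\sc S.~Ding, R.~Chen, M.~Cao, and Z.~Yang}, {\em Global optimality of pose graph optimization}, arXiv:2610.14655, (2026).

\bibitem{FJM} {\sc G.~Friesecke, R.~D. James, and S.~M\"uller}, {\em A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity}, Comm. Pure Appl. Math., 55 (2002), pp.~1461--1506.

\bibitem{Garsia} {\sc A.~M. Garsia}, {\em Martingale Inequalities}, Benjamin, 1973.

\bibitem{Hen} {\sc D.~Henrion, M.~Korda, M.~Kru\v z\'ik, and K.~Sehnalov\'a}, {\em Semidefinite relaxations for nonlinear elasticity with energies convex in the Cauchy--Green strain tensor}, arXiv:2604.13566, (2026).

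\bibitem{Hur} {\sc A.~Hurwitz}, {\em \"Uber den Vergleich des arithmetischen und des geometrischen Mittels}, J. Reine Angew. Math., 108 (1891), pp.~266--268.

\bibitem{IN} {\sc T.~Iwaniec and C.~A. Nolder}, {\em Hardy--Littlewood inequality for quasiregular mappings in certain domains in $\R^n$}, Ann. Acad. Sci. Fenn. Ser. A I Math., 10 (1985), pp.~267--282.

\bibitem{John} {\sc F.~John}, {\em Uniqueness of non-linear elastic equilibrium for prescribed boundary displacements and sufficiently small strains}, Comm. Pure Appl. Math., 25 (1972), pp.~617--634.

\bibitem{KLS} {\sc C.~E. Kenig, F.~Lin, and Z.~Shen}, {\em Homogenization of elliptic systems with Neumann boundary conditions}, J. Amer. Math. Soc., 26 (2013), pp.~901--937.

\bibitem{KSC} {\sc Y.~Khoo, A.~Singer, and D.~Cowburn}, {\em Integrating NOE and RDC using sum-of-squares relaxation for protein structure determination}, arXiv:1604.01504, (2016).

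\bibitem{KMC} {\sc D.~Kohli, G.~Mishne, and A.~Cloninger}, {\em Non-degenerate rigid alignment in a patch framework}, arXiv:2303.11620, (2023).

\bibitem{Las} {\sc J.~B. Lasserre}, {\em Global optimization with polynomials and the problem of moments}, SIAM J. Optim., 11 (2001), pp.~796--817.

\bibitem{Ling} {\sc S.~Ling}, {\em Near-optimal bounds for generalized orthogonal Procrustes problem via generalized power method}, Appl. Comput. Harmon. Anal., 66 (2023), pp.~62--100.

\bibitem{Max} {\sc J.~C. Maxwell}, {\em On reciprocal figures and diagrams of forces}, Philos. Mag., 27 (1864), pp.~250--261.

\bibitem{Par} {\sc P.~A. Parrilo}, {\em Semidefinite programming relaxations for semialgebraic problems}, Math. Program., 96 (2003), pp.~293--320.

\bibitem{Rosen} {\sc D.~M. Rosen, L.~Carlone, A.~S. Bandeira, and J.~J. Leonard}, {\em SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group}, Int. J. Robot. Res., 38 (2019), pp.~95--125.

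\bibitem{SC} {\sc A.~V. Singh and K.~N. Chaudhury}, {\em Convergence analysis of nonconvex ADMM for rigid registration}, arXiv:1907.07729, (2019).

\bibitem{SS} {\sc D.~E. Spector and S.~J. Spector}, {\em Uniqueness of equilibrium with sufficiently small strains in finite elasticity}, Arch. Ration. Mech. Anal., 233 (2019), pp.~409--449.

\bibitem{YC} {\sc H.~Yang and L.~Carlone}, {\em Certifiably optimal outlier-robust geometric perception: Semidefinite relaxations and scalable global optimization}, arXiv:2109.03349, (2021).

\bibitem{ZB} {\sc Y.~Zhong and N.~Boumal}, {\em Near-optimal bounds for phase synchronization}, SIAM J. Optim., 28 (2018), pp.~989--1016.

\end{thebibliography}

\section{Technical proofs}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:mom}}\label{pf:mom}
We may assume $p\ge2$. Let $\mathsf A$ denote the mean over $J_0$, and let $\mathsf A_k$ be averaging over the dyadic cubes of generation $k$. Put $f_k=\mathsf A_kf$, $f_{-1}=0$ and $\delta_k=f_k-f_{k-1}$. Fix $n$ and let $S=\sum_{k=0}^n\delta_k^2$.

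We have $\mathsf A_k\sum_{j=k}^n\delta_j^2=\mathsf A_k(f_n-f_{k-1})^2\precsim1$. For $k\ge1$ this follows from the hypothesis on the parent cube, and for $k=0$ from the bound on $\mathsf Af^2$. Now
\[
S^p\preceq p!\sum_{k_1\le\dots\le k_p}\delta_{k_1}^2\cdots\delta_{k_p}^2 .
\]
Sum over the last index and apply $\mathsf A_{k_{p-1}}$, then repeat. After $p-1$ steps,
\begin{equation}\label{energy}
\mathsf AS^p\precsim\mathsf AS\preceq\mathsf Af^2 .
\end{equation}

Rule (iii), for a form in the two variables $f_k,\delta_k$, gives
\[
f_k^{2p}-f_{k-1}^{2p}-2pf_{k-1}^{2p-1}\delta_k\precsim\delta_k^2f_k^{2p-2}+\delta_k^{2p}.
\]
The same rule applies to the tangent line inequality for $t^{2p-2}$, and gives $f_k^{2p-2}\preceq\mathsf A_kf_n^{2p-2}$. Sum over $k$ and average. The terms linear in $\delta_k$ vanish, so
\begin{equation}\label{burk}
\mathsf Af_n^{2p}\precsim\mathsf A(Sf_n^{2p-2})+\mathsf AS^p .
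\end{equation}
In the identity
\[
S^p-pSg^{p-1}+(p-1)g^p=(S-g)^2\sum_{j=0}^{p-2}(j+1)S^{p-2-j}g^j
\]
take $g=\eta f_n^2$ with $\eta>0$. The right side is a sum of squares, so $Sf_n^{2p-2}\preceq\eta f_n^{2p}+\eta^{1-p}S^p$. For small $\eta$, \eqref{burk} and \eqref{energy} give $\mathsf Af_n^{2p}\precsim\mathsf Af^2$. Apply $\pE$ and let $n\to\infty$. The coefficients of $f_n$ converge in $L^{2p}$. \qed

\subsection{Proof of Lemma \ref{lem:decay}}\label{pf:decay}
Implicit constants in this proof do not depend on $\theta$. Suppose that, for a given $\theta<1/10$, no $c'$ works. Since $\osc_{x,\theta r}\le\theta^{-d/2}\osc_{x,r}$, there is then a sequence of instances with
\begin{gather}
\osc_{x,r}(DU)=1,\qquad\osc_{x,\theta r}(DU)>\tfrac12,\notag\\
\osc_{x,r}(f)+(r^{-1/3}+r/L)(\|DU\|_{x,r}+\|f\|_{x,r})\to0 .\label{seq}
\end{gather}
As $\|DU\|_{x,r}\ge1$, we have $r\to\infty$ and $r/L\to0$. We pass to subsequences freely.

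In the \emph{interior case}, $\dist(x,\partial B_L)>r/2$. We then put $s=1/4$, $\nu=0$ and $\mathbb H=\R^d$. Otherwise we are in the \emph{boundary case}, and put $s=1$ and $\nu=x/|x|$. The sets $(B_L-x)/r$ then converge to a half-space $\mathbb H$, and $\nu$ converges to its outer normal. A \emph{test function} is a function on the vertices supported in $B(x,0.9sr)$.

\emph{Step 1: periodic gradients.} Say that a function $\chi$ on the infinite system has slope $F$ if $\chi_v-Fp_v$ is periodic. These are exactly the functions with periodic $D\chi$. Write $[\cdot,\cdot]$ for the inner product of periodic fields over one period. If $\Pi D\chi=0$, then by the links $D\chi=(Wa_e)$ for a single $W$, so the slope is skew.

Consequently, for each $F$ there is a unique gradient $\Lambda F$ of slope $F$ such that $\Pi\Lambda F$ is orthogonal to the gradients of periodic functions. The form $\mathfrak a(F,F')=[\Pi\Lambda F,\Lambda F']$ satisfies $\mathfrak a(F,F)\asymp|\sym F|^2$. Let $\mathcal X$ be the space of functions with slope $b\nu^T$ for some $b\in\R^d$. Since $|b\nu^T|\lesssim|\sym(b\nu^T)|$, we have $[\Pi D\chi,D\chi]\gtrsim[D\chi,D\chi]$ on $\mathcal X$.

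\emph{Step 2: subtracting a periodic state.} Let $q$ and $q'$ be the best periodic approximations of $f$ and $DU$ on $E(x,r)$. A periodic field is a gradient exactly when its signed sums around all cycles vanish. Periodic fields form a finite-dimensional space, so finitely many cycles suffice. Each of them has $\gtrsim r^d$ translates in $E(x,r)$, around which $DU$ sums to zero. Averaging over these shows that the cycle sums of $q'$ are $O(1)$. So there is $\chi_0$ with periodic gradient and $\|DU-D\chi_0\|_{x,r}\lesssim1$.

By Step 1, we can choose $\chi_1\in\mathcal X$ so that
\[
\sigma=\Pi D(\chi_0+\chi_1)-q\quad\text{satisfies}\quad[\sigma,D\chi]=0\quad(\chi\in\mathcal X).
\]
Then $|\sigma|\lesssim\|DU\|_{x,r}+\|f\|_{x,r}$, where $|\sigma|^2=[\sigma,\sigma]$.

\emph{Step 3: the boundary layer.} We claim that, for test functions $\psi$,
\begin{equation}\label{layer}
|\langle\sigma,D\psi\rangle|\lesssim|\sigma|\,(r^{-1/3}+r/L)\,r^d\|D\psi\|_{x,r}.
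\end{equation}
Orthogonality to the gradients of periodic functions means that $\sigma$ is divergence free on the infinite system. In the interior case the left side is therefore zero.

In the boundary case, let $\Sigma=\sum\sigma_ea_e^T$, summed over one period. Taking $\chi_v=b\nu^Tp_v$ shows that $\Sigma\nu=0$. Put $T=r^{1/3}$. Let $\varrho$ be a radial cutoff equal to $1$ on $B_{L-2T}$ and $0$ outside $B_{L-T}$, with $|\nabla^j\varrho|\lesssim T^{-j}$. Then $\langle\sigma,D(\varrho\psi)\rangle=0$, and so
\[
\langle\sigma,D\psi\rangle=\sum_{e=(k,i)}(1-\varrho(p_k))\langle\sigma_e,D\psi_e\rangle-\sum_{e=(k,i)}(\varrho(p_k)-\varrho(p_i))\langle\sigma_e,\psi_i\rangle .
\]
The first sum has $O(Tr^{d-1})$ nonzero terms, so it is $O(|\sigma|(T/r)^{1/2}r^d\|D\psi\|_{x,r})$.

Group the second sum by period cells $z$, and let $\psi(z)$ be the value at a fixed vertex of the cell. A cell contributes $\langle\Sigma\nabla\varrho(z),\psi(z)\rangle$, with an error $O(|\sigma|T^{-2}|\psi(z)|)$ plus $O(|\sigma|/T)$ times a sum of nearby $|D\psi_e|$. Within $B(x,r)$ the radial direction is $\nu+O(r/L)$, so $|\Sigma\nabla\varrho|\lesssim|\sigma|r/(LT)$. Moreover, the sum of $|\psi(z)|$ over the cells near the support of $\nabla\varrho$ is $O(T\sum|D\psi_e|)$. To see this, move inward from each such cell along a coordinate direction in which $\nu$ is largest, until the support of $\psi$ is left. Each edge is used $O(T)$ times. The second sum is thus $O(|\sigma|(r/L+1/T)\sum|D\psi_e|)$, which proves \eqref{layer}.

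Put $\kappa=1+|D\chi_1|$ and $Z=(U-\chi_0-\chi_1)/\kappa$. Then $\|DZ\|_{x,r}\lesssim1$ and $\kappa\langle\Pi DZ,D\psi\rangle=\langle f-q-\sigma,D\psi\rangle$. By \eqref{seq} and \eqref{layer},
\begin{equation}\label{almost}
|\langle\Pi DZ,D\psi\rangle|\le o(1)\,r^d\|D\psi\|_{x,r}
\end{equation}
uniformly over test functions.

\emph{Step 4: the limit.} Use the rescaled positions $\hat p_v=(p_v-x)/r$. Interpolate $Z/r$ by the partition of unity of Section \ref{sec:rig}, and subtract a constant. The interpolants are bounded in $H^1$ on the convex, uniformly Lipschitz sets $B_{0.95s}\cap(B_L-x)/r$. After extension they converge, weakly in $H^1$ and strongly in $L^2$, to a function $z$. On each orbit of edges, regard $DZ$ as a step function of the rescaled cell. These functions converge weakly in $L^2$, which defines a periodic field $G(\hat p)$ for almost every $\hat p\in B_{0.9s}\cap\mathbb H$.

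The signed sum of $DZ$ along a fixed path from a vertex $v$ to its translate $v+j$ is $Z_{v+j}-Z_v$, whose weak limit is $(\nabla z)j$. So $G$ is a gradient of slope $\nabla z$. In \eqref{almost} take $\psi_v=\zeta(\hat p_v)\pi_v$, with $\zeta$ smooth and $\pi$ periodic. This shows that $[\Pi G,D\pi]=0$, and hence $G=\Lambda\nabla z$. Taking $\psi_v=r\zeta(\hat p_v)$ gives
\begin{equation}\label{hom}
\int_{\mathbb H}\mathfrak a(\nabla z,\nabla\zeta)=0\qquad(\zeta\in C_c^\infty(B_{0.9s};\R^d)).
\end{equation}
This is a constant-coefficient system of linear elasticity, with zero traction on a flat boundary. By the usual regularity theory (Korn's inequality and difference quotients), $z$ is smooth up to $\partial\mathbb H$ in $B_{0.8s}$. There $|\nabla z|+|\nabla^2z|\lesssim\|\nabla z\|_{L^2(B_{0.9s}\cap\mathbb H)}$. Extend $z$ smoothly across $\partial\mathbb H$.

The convergence is in fact strong. Let $\pi(F)$ be a periodic function, linear in $F$, with $D(Fp+\pi(F))=\Lambda F$. Put
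\[
Z'_v=Z_v-rz(\hat p_v)-\pi_v(\nabla z(\hat p_v)).
\]
Then $DZ'=DZ-\Lambda\nabla z+O(1/r)$ tends weakly to zero, and $Z'/r$ tends to zero in mean square. Let $\zeta\in C_c^\infty(B_{0.7s})$ equal $1$ on $B_{0.6s}$. Since $\Pi$ acts patch by patch,
\[
|\Pi D(\zeta Z')|^2=\langle\Pi DZ-\Pi\Lambda\nabla z,D(\zeta^2Z')\rangle+o(r^d)=o(r^d),
\]
by \eqref{almost} and weak convergence. Apply \eqref{korn} to $\zeta Z'$. This function vanishes on most patches of the piece, so the minimizing $W$ has $M|W|^2=o(r^d)$ and may be dropped. We obtain
\begin{equation}\label{strong}
\|DZ-\Lambda\nabla z\|_{x,sr/2}\to0 .
\end{equation}

\emph{Step 5: conclusion.} Let $\kappa\to\bar\kappa\in[1,\infty]$, and let $b\nu^T$ be the limiting slope of $\chi_1/\kappa$. Since $\|DU-D\chi_0\|_{x,r}\lesssim1$, we have $\|\nabla z+b\nu^T\|_{L^2}\lesssim1/\bar\kappa$. In the boundary case, test \eqref{hom} with $\zeta b$, where $\zeta\ge0$ is a scalar cutoff equal to $1$ on $B_{0.8}$. As
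\[
\int_{\mathbb H}\mathfrak a(b\nu^T,b\nabla\zeta^T)=\mathfrak a(b\nu^T,b\nu^T)\int_{\partial\mathbb H}\zeta\gtrsim|b|^2,
\]
we get $|b|\lesssim1/\bar\kappa$. So $\|\nabla z\|_{L^2}\lesssim1/\bar\kappa$ in both cases. By \eqref{strong} and the definition of $Z$, it follows that $\lim|D\chi_1|/\kappa\lesssim1/\bar\kappa$. This limit equals $1-1/\bar\kappa$, so $\bar\kappa$ is finite.

Finally, $DU-\kappa DZ$ is periodic. By \eqref{strong} and the bound on $\nabla^2z$,
\[
\limsup\osc_{x,\theta r}(DU)\le\bar\kappa\limsup\|DZ-\Lambda\nabla z(0)\|_{x,\theta r}\lesssim\theta .
\]
For small $\theta$ this contradicts $\osc_{x,\theta r}(DU)>\frac12$. \qed

\subsection{Proof of Lemma \ref{lem:eq}}\label{pf:eq}
The load $(F(\lambda(z))-I)(k-z)$ on $z+\cQ$ has zero sum and torque $O(\delta)$. So there is a balanced load $\tilde r^z$ on $z+\cQ$ within $O(\delta)$ of it. Put $h^z=2A\tilde r^z+f^z$. For $|z|\ge L/4$ we have $f^z=0$, and we take $\tilde r^z=0$.

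It is enough to write $\sum_zh^z$ as a sum of balanced loads of size $O(\delta)$, supported on lattice boxes in $B_{L/2}$ of bounded size and bounded overlap. Indeed, each such load is a sum of balanced loads of size $O(\delta)$ on the background patches covering its box. One moves it along a spanning tree of links, using that any resultant and torque can be carried by the points of a shared simplex. We then subtract these loads, divided by $2A$, from the $\tilde r^z$.

Up to $O(\delta)$, the load $h^z$ is a translate of the load $h(\lambda)$, $\lambda=\lambda(z)$, that is the sum of
\[
2A(F-I)a\ \text{ at }a\in\cQ,\qquad 4(F-P)a-\frac{8\mu\lambda}n(v-\bar v)\ \text{ at }v+a\in S+\cQ .
\]
Here $\bar v$ is the mean of $S$. This load is horizontal, Lipschitz in $\lambda$, and zero at $\lambda=1$. By the symmetry of the square, it is balanced on each horizontal layer of $F\Z^d$.

Triangulate each layer by edges in the directions $e_1$, $e_2$ and $e_1+e_2$. A \emph{bar load} with coefficient $w$ on the edge $kl$ puts $w(y_k-y_l)$ at $k$ and its negative at $l$. It is balanced. A triangulated rectangle is infinitesimally rigid in its plane. So on the lattice $F\Z^d$, the load $h(\lambda)$ is a sum of boundedly many bar loads, with coefficients that are Lipschitz in $\lambda$ and vanish at $\lambda=1$. The same coefficients, used with the actual positions $y$, reproduce $h^z$ up to a balanced load of size $O(\delta)$. After summing over $z$, the edge at $k$ in direction $j$ has the coefficient
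\[
w_j(\lambda(k))+O(\delta)\qquad(j=1,2,3),
\]
where each $w_j$ is Lipschitz and $w_j(1)=0$.

We cancel these coefficients by Maxwell's construction \cite{Max}. Given a function $\Phi$ on the points $y_k$ of a layer, interpolate it linearly on the triangles. The jump of the gradient across an edge is normal to that edge. Turned through a right angle, it defines a bar load. The jumps around a vertex add up to zero, so these bar loads have sum zero. On the uniform lattice $\lambda\Z^2$, the quadratic function with Hessian $H$ gives coefficients that depend only on the direction of the edge. If all three vanish, the interpolant is affine and $H=0$. Hence there is a unique symmetric $2\times2$ matrix $H(\lambda)$ that gives the coefficients $w_j(\lambda)$. It is Lipschitz in $\lambda$, and $H(1)=0$.

Mollify $H(\lambda(y))$ in the variable $\log|y|$, over a window of width $1/2$. The result $\widetilde H(y)$ is constant near the origin, vanishes outside $B_{L/4}$, and satisfies
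\[
|\widetilde H(y)-H(\lambda(y))|+|y||\nabla\widetilde H(y)|+|y|^2|\nabla^2\widetilde H(y)|\lesssim\delta .
\]
Put $\Phi(y)=\frac12\langle\widetilde H(y)y',y'\rangle$, where $y'$ is the horizontal part of $y$. Since $|y_k|\asymp|k|$, the horizontal Hessian of $\Phi$ near $y_k$ is $H(\lambda(k))+O(\delta)$. The triangles there are within $O(\delta)$ of translates of those of $\lambda(k)\Z^2$, and affine functions give zero coefficients. So the bar loads of $\Phi$ have coefficients $w_j(\lambda(k))+O(\delta)$. Their sum is zero, and subtracting them from $\sum_zh^z$ leaves only balanced loads of size $O(\delta)$, as required. \qed

\end{document}
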